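\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Bias and Variance Under Adversarial Perturbation:\\ One Linearization Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aboutalebi, Shafiee, Karg, Scharfenberger and Wong obtained a first-order bias-variance trade-off for a model whose input is adversarially perturbed. It has two cases, mean squared error (MSE) and cross-entropy. Their proof decomposes the perturbed loss and then approximates the bias and the variance separately. We give a simpler proof that linearizes the output of the model and approximates nothing else. The MSE case becomes Pythagoras' theorem, and the cross-entropy case becomes the cancellation of a normalizing constant. The proof is self-contained and supplies error terms. It also shows that their two cross-entropy formulas have exactly the same value.
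\end{abstract}

\section{Introduction}

Small, deliberately chosen changes to an input can make a neural network fail~\cite{szegedy}. A standard way to study this is to linearize in the input. Goodfellow \textit{et al.}~\cite{goodfellow} built an attack on this idea, and Simon-Gabriel \textit{et al.}~\cite{simon} used it to relate vulnerability to gradient norms. Bishop~\cite{bishop} had earlier treated random input noise by Taylor expansion. In statistics, linearizing before taking moments is known as the delta method.

A separate line of work divides the expected loss into bias and variance. Geman \textit{et al.}~\cite{geman} studied the MSE decomposition for neural networks. Heskes~\cite{heskes} gave the decomposition for the KL-divergence, where the mean prediction is a normalized geometric mean. Pfau~\cite{pfau} derived it for Bregman divergences, and Gruber and Buettner~\cite{gruber} for proper scores. Yu \textit{et al.}~\cite{yu} measured both terms for adversarially trained networks.

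Aboutalebi \textit{et al.}~\cite{source} combined linearization with these decompositions. Their main result is the trade-off under perturbation, stated for MSE as their Theorem~2 and for cross-entropy as their Theorem~3. Their Theorem~4 is a version in terms of class scores. The only proofs we know are the original ones, which make five Taylor approximations. These are applied to the mean prediction, the squared deviation from it, the cross-entropy bias, the cross-entropy variance, and the loss written in scores. Two of the five functions are defined through a minimization. The cross-entropy decomposition is imported from~\cite{pfau}, and no remainder is estimated.

Those calculations are already short, and our ingredients are classical. The simplification consists in removing steps:
\begin{itemize}
\item One approximation, of the model's output, replaces the five. No remainder of a bias or a variance has to be controlled.
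\item No decomposition theorem is cited. Beyond elementary calculus and probability, we use dominated convergence and the fact that the KL-divergence between distinct distributions is positive.
\item Theorem~4 needs no calculation of its own, because its right-hand side equals that of Theorem~3.
\end{itemize}
The theorems below keep the numbers they have in~\cite{source}.

\section{Methodology}

We first give ``first order'' a precise meaning, and then treat the two losses in turn.

\subsection{Notation}

The test input $x\in\mathbb{R}^d$ and the training set $\D$ are independent, all functions are measurable, and $\EX_{x,\D}$ means $\EX_x\EX_\D$. The perturbation satisfies $\|\beta(x)\|_\infty\le\delta$. As in the proofs of~\cite{source}, it leaves the label unchanged and does not depend on $\D$. For a scalar function $g$ of the input, write
\[
Tg=g(x)+\nabla g(x)^T\beta(x).
\]
The map $g\mapsto Tg$ is linear.

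By an \emph{output} $g$ of the trained model we mean the prediction $\hat f$ in regression, and any of the log-probabilities $\log\hat\pi_i$ in classification. Put $r=2$ in the first case and $r=1$ in the second. The regularity needed to expand under an expectation is left implicit in~\cite{source}. We assume that, for almost every $(x,\D)$, each output is differentiable at $x$, and that
\begin{equation}\label{reg}
|g(x+v)-g(x)|\le K\|v\|_\infty\quad\text{for }\|v\|_\infty\le\delta_0,
\qquad \EX_{x,\D}\big[|g(x)|^r+K^r\big]<\infty ,
\end{equation}
for some $K=K(x,\D)$ and some fixed $\delta_0>0$. Second derivatives are not required, so ReLU networks with these moments are covered whenever $x$ has a density. Section~\ref{examples} shows that neither the moment condition nor the independence of $\beta$ from $\D$ can simply be dropped.

\begin{lemma}\label{lin}
For each output $g$:
\begin{itemize}
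\item[(a)] for almost every $x$, $\EX_\D g$ is differentiable at $x$ with gradient $\EX_\D\nabla g(x)$, so $T\EX_\D g=\EX_\D Tg$;
\item[(b)] $\|g(x+\beta(x))-Tg\|_{L^r}=o(\delta)$ as $\delta\to0$, uniformly in $\beta$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:} Let $R(v)=g(x+v)-g(x)-\nabla g(x)^Tv$. The ratio $|R(v)|/\|v\|_\infty$ tends to $0$ with $v$, and it is at most $2K$ because \eqref{reg} gives $\|\nabla g(x)\|_1\le K$. Dominated convergence in $\D$ gives (a). Dominated convergence in $(x,\D)$, along any sequence of perturbations with $\delta\to0$, gives (b). \hfill$\blacksquare$

\subsection{Case I: Regression with MSE Loss}

Let $y=f(x)+\gamma$, where $f(x)$ is square integrable and the noise $\gamma$ is centered, square integrable and independent of $(x,\D)$. Put $\bar f=\EX_\D\hat f$, $u=\hat f-\bar f$ and $Var[\hat f]=\EX_{x,\D}[u(x)^2]$.

\begin{theorem}\label{mse}
With $c_x=\nabla\bar f(x)^T\beta(x)$ and $c'_x=2u(x)\nabla u(x)^T\beta(x)$,
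\begin{multline}\label{mseeq}
\EX_{x,\D,\gamma}\big[(y-\hat f(x+\beta(x)))^2\big]\\
=\EX_x\big[(f(x)-\bar f(x)-c_x)^2\big]+Var[\gamma]+Var[\hat f]+\EX_{x,\D}[c'_x]+o(\delta).
\end{multline}
\end{theorem}
\noindent\textbf{Proof:} By linearity, $y-T\hat f=(f(x)-\bar f(x)-c_x)+\gamma-Tu$. Given $x$, the first summand is constant. The other two are independent and centered, since $\EX_\D Tu=0$ by Lemma~\ref{lin}(a). The three are therefore orthogonal:
\[
\|y-T\hat f\|_{L^2}^2=\EX_x\big[(f(x)-\bar f(x)-c_x)^2\big]+Var[\gamma]
+\EX_{x,\D}\big[\underbrace{u(x)^2+c'_x+(\nabla u(x)^T\beta(x))^2}_{(Tu)^2}\big].
\]
The last square has mean $O(\delta^2)$. By Lemma~\ref{lin}(b), replacing $T\hat f$ with $\hat f(x+\beta(x))$ changes the norm on the left by $o(\delta)$. That norm is bounded, so its square also changes by $o(\delta)$. \hfill$\blacksquare$

\medskip
The maximum of $a^Tv$ over $\|v\|_\infty\le\delta$ is attained at $v=\delta\sign(a)$, where the sign is taken in each coordinate and $\sign(0)=1$. This gives the attack directions.

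\smallskip\noindent\textbf{Corollary I:} The bias term of \eqref{mseeq} is maximized by $\beta(x)=\delta\sign(\bar f(x)-f(x))\sign(\nabla\bar f(x))$.

\smallskip\noindent\textbf{Corollary II:} The variance term of \eqref{mseeq} is maximized by $\beta(x)=\delta\sign(\EX_\D[u(x)\nabla u(x)])$.

\smallskip
These are the $l_\infty$ forms of the corollaries in~\cite{source}, with two adjustments. The first includes the sign of the residual. The second averages over $\D$, so that the theorem applies to the resulting perturbation.

\subsection{Case II: Classification with Cross-Entropy Loss}

Let $\hat\pi$ be the model's vector of positive probabilities for $c$ classes, and let $\pi(x)$ be the one-hot vector of the true class $t_x$. The mean prediction is $\pi^*=\argmin_q\EX_\D\KL{q}{\hat\pi}$, where $q$ ranges over probability vectors. The perturbed loss is $L_\beta=-\EX_{x,\D}[\log\hat\pi_{t_x}(x+\beta(x))]$.

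\begin{theorem}\label{ce}
The perturbed loss satisfies
\begin{equation}\label{ceeq}
L_\beta=\EX_{x,\D}\big[\KL{\pi(x)}{\pi^*(x)}+\KL{\pi^*(x)}{\hat\pi(x)}\big]+\EX_x[c_x]+\EX_{x,\D}[c'_x]+o(\delta),
\end{equation}
where
\[
c_x=-\big(\nabla\log\pi^*_{t_x}(x)\big)^T\beta(x),\qquad
c'_x=-\sum_{i=1}^c\nabla\Big(\pi^*_i\log\frac{\hat\pi_i}{\pi^*_i}\Big)(x)^T\beta(x).
\]
\end{theorem}
\noindent\textbf{Proof:} Fix $x$ and $t=t_x$. Near $x$, put $m_i=\EX_\D\log\hat\pi_i$ and $Z=\sum_ie^{m_i}$. For every probability vector $q$,
\begin{equation}\label{heskeseq}
\EX_\D\KL{q}{\hat\pi}=\sum_iq_i(\log q_i-m_i)=\KL{q}{e^m/Z}-\log Z .
\end{equation}
Hence the minimizer is $\pi^*=e^m/Z$ and the minimum is $-\log Z$. In particular, $\pi^*$ is differentiable at $x$. It does not depend on $\D$, so Lemma~\ref{lin}(a) and the product rule let $T$ and $\EX_\D$ commute on $\KL{\pi^*}{\hat\pi}$. The four explicit terms of \eqref{ceeq}, before averaging over $x$, therefore add up to
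\begin{equation}\label{cancel}
-T\log\pi^*_t+\EX_\D T\KL{\pi^*}{\hat\pi}=T(\log Z-m_t)-T\log Z=-\EX_\D T\log\hat\pi_t .
\end{equation}
Each term is integrable in $x$ by \eqref{reg}, since $m_t\le\log Z\le0$ and $\nabla\log Z=\sum_i\pi^*_i\nabla m_i$. Average over $x$ and apply Lemma~\ref{lin}(b) to the finitely many classes. \hfill$\blacksquare$

\medskip
Identity \eqref{heskeseq} is due to Heskes~\cite{heskes}, and the expression $-\log Z$ for the variance also appears in~\cite{gruber}. The formula for $\nabla\log Z$ makes both attack directions explicit.

\smallskip\noindent\textbf{Corollary I:} The bias correction is $c_x=a^T\beta(x)$ with $a=\sum_i(\pi^*_i(x)-\pi_i(x))\nabla m_i(x)$. It is maximized by $\beta(x)=\delta\sign(a)$.

\smallskip\noindent\textbf{Corollary II:} The variance correction is $\EX_\D[c'_x]=b^T\beta(x)$ with $b=-\sum_i\pi^*_i(x)\nabla m_i(x)$. It is maximized by $\beta(x)=\delta\sign(b)$.

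\subsection{The Formula Behind the BV Attack}

The BV attack of~\cite{source} rests on a second cross-entropy formula. It is written in terms of positive scores $\hat f_i$, with $\hat\pi_i=\hat f_i/\sum_j\hat f_j$.

\begin{theorem}\label{scores}
With $c_i(x)=-(\nabla\log\hat\pi_i(x))^T\beta(x)$,
\begin{equation}\label{scoreeq}
L_\beta=\sum_{i=1}^c\EX_{x,\D}\Big[\mathbf{1}_{t_x=i}\Big(-\log\hat f_i(x)+\log\sum_j\hat f_j(x)+c_i(x)\Big)\Big]+o(\delta).
\end{equation}
The explicit parts of \eqref{ceeq} and \eqref{scoreeq} are equal for every $\delta$.
\end{theorem}
\noindent\textbf{Proof:} The sum is $-\EX_{x,\D}[T\log\hat\pi_{t_x}]$, which is the average of \eqref{cancel}. \hfill$\blacksquare$

\section{Examples \& Discussion}\label{examples}

In the examples, $d=1$, the test input is $x=0$, and the true class is $1$. We write $\xi$ for a uniform random sign determined by $\D$, and $s(z)=1/(1+e^{-z})$.

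\subsection{The Error Term}

By \eqref{cancel}, the error in Theorems~\ref{ce} and~\ref{scores} is exactly
\[
-\EX_{x,\D}\big[\log\hat\pi_{t_x}(x+\beta(x))-T\log\hat\pi_{t_x}\big].
\]
It involves neither $\pi^*$ nor the other classes. If the outputs satisfy $|R(v)|\le H\|v\|_\infty^2$ with $H\in L^r$, the same proofs give $O(\delta^2)$ in all three theorems.

The error need not vanish. For two classes with $\hat\pi_1(z)=s(\xi z)$, we have $\pi^*=(\frac12,\frac12)$ and $\KL{\pi^*}{\hat\pi(z)}=\log\cosh(z/2)$. Thus $c_x=c'_x=0$, and the explicit part of \eqref{ceeq} is $\log2$. However, $\beta=\delta$ gives $L_\beta=\log2+\log\cosh(\delta/2)$. The equality sign printed in Theorem~3 of~\cite{source} must therefore be read to first order, as its proof there indicates.

Approximating bias and variance separately can introduce errors that the theorem itself does not have. Take three classes with $\hat\pi(z)=\frac12\big(1,s(\xi Mz),s(-\xi Mz)\big)$ and $\beta=\delta$. The true-class probability is constant, so \eqref{ceeq} is exact. Here
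\[
Z(z)=\frac12+\frac1{2\cosh(Mz/2)},
\]
so the linearized bias is $\log2$ and the linearized variance is $0$. As $M\to\infty$ with $\delta$ fixed, the actual bias $\log(2Z(\delta))$ tends to $0$ and the actual variance $-\log Z(\delta)$ tends to $\log2$. Each separate approximation is then wrong by almost the whole loss. Our proof cancels $\log Z$ before making any approximation.

\subsection{The Hypotheses}

Theorems~\ref{mse} and~\ref{ce} are false if $\beta$ may depend on the trained model. Take $\beta=-\xi\delta$. In the two-class example the explicit part is still $\log2$, but the loss is $\log(1+e^\delta)=\log2+\delta/2+O(\delta^2)$. In regression, take $f=1$, $\gamma=0$ and $\hat f(z)=\xi z$. The explicit part of \eqref{mseeq} is $1$, but the loss is $(1+\delta)^2$. Expansion \eqref{scoreeq} does hold for such perturbations, because it needs only Lemma~\ref{lin}(b), whose proof allows dependence on $\D$.

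Smoothness without a moment condition is not enough either. Let $N\ge1$ be determined by $\D$ and independent of $\xi$, with $\Pr(N\ge a)=a^{-1/2}$ for $a\ge1$. Take $f=0$, $\gamma=0$, $\beta=\delta\le1$ and $\hat f(z)=\xi N^2z^2/(1+N^2z^2)$. All explicit terms of \eqref{mseeq} vanish, while the loss is at least $\frac14\Pr(N\ge1/\delta)=\sqrt\delta/4$.

\section{Conclusion}

The adversarial bias-variance trade-off of~\cite{source} requires a single approximation, the linearization of the model's output. What remains is orthogonality for MSE and the cancellation of $\log Z$ for cross-entropy. This argument also identifies the error and shows that the two cross-entropy formulas agree.

\section{Broader Impact}

Robustness evaluations often compute a separate perturbation for each trained model. Theorems~\ref{mse} and~\ref{ce} can underestimate the loss at first order in that setting. They should be applied to perturbations that are shared across models.

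\section{Supplementary Derivations}

The original proofs also approximate the bias and the variance individually. The theorems do not need these approximations, but both follow from Lemma~\ref{lin} for a fixed distribution of models.

\smallskip\noindent\textbf{Regression:} Let $\rho=\hat f(x+\beta(x))-T\hat f$. By Lemma~\ref{lin}(a),
\[
\bar f(x+\beta(x))-T\bar f=\EX_\D\rho,\qquad u(x+\beta(x))-Tu=\rho-\EX_\D\rho .
\]
Both have $L^2$ norm at most $\|\rho\|_{L^2}=o(\delta)$. So the perturbed bias is $\EX_x[(f(x)-\bar f(x)-c_x)^2]+o(\delta)$, and the perturbed variance is $Var[\hat f]+\EX_{x,\D}[c'_x]+o(\delta)$. \hfill$\blacksquare$

\smallskip\noindent\textbf{Classification:} The map $m\mapsto\log\sum_ie^{m_i}$ is smooth and $1$-Lipschitz for the $l_\infty$ norm. Hence $\log Z$ and $\log\pi_i^*=m_i-\log Z$ are differentiable at almost every $x$ and satisfy \eqref{reg} with $r=1$. The proof of Lemma~\ref{lin}(b) applies to them. So the bias changes by $\EX_x[c_x]+o(\delta)$, and the variance changes by $\EX_{x,\D}[c'_x]+o(\delta)$. \hfill$\blacksquare$

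\end{document}
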